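# Dimension and rank in the communication cost of distributed quantum state tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed tomography, each processor holds one part of every copy of an unknown $d$-dimensional state, and no remote entanglement is supplied. We bound the number of classical bits that must be exchanged to reach trace-norm error $\epsilon$ when copies, local quantum memory and interaction are unrestricted. For two equal nodes and rank at most $r$, we construct a protocol that sends $\tilde O(dr/\epsilon+r^4/\epsilon^2)$ bits, compared with $\tilde O(dr^2/\epsilon^2)$ for projected least squares with node 2-designs. The dimension thus disappears from the coefficient of $1/\epsilon^2$. When $r$ is above and $\epsilon$ is below an absolute constant, we prove a lower bound $\Omega(dr/\epsilon+1/\epsilon^2)$, which matches up to logarithms if $r$ is fixed or $\epsilon\ge r^3/d$. For arbitrary states on $M$ nodes and $\epsilon\le1/(60d)$, we determine the cost as a function of all node dimensions, up to a factor $O(M)$. In this range it is $\Theta(d^{5/2}\log d/\epsilon^2)$ for two equal nodes and $\Omega(10^M/\epsilon^2)$ for single-qubit nodes.

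## 1 Introduction

A distributed quantum computer is assembled from small processors whose quantum links are typically less reliable than their internal gates. It is therefore desirable to characterize its states with local operations and classical messages alone.

Mättig-Vásquez, Delgado and Pereira [1] gave such a protocol by extending projected least-squares (PLS) tomography [2] to products of node 2-designs. For a rank-$r$ state on $M$ nodes, it uses $O(2^Mdr^2\log d/\epsilon^2)$ copies and reports $O(\log d)$ bits per copy. Limits on the number of copies are known. Every protocol needs $\Omega(dr/\epsilon^2)$ copies [3], and single-qubit measurements on individual copies of an arbitrary $M$-qubit state need $\Omega(10^M/(\sqrt M\epsilon^2))$ [4]. These results do not limit the traffic on the network, since a node could store many copies and send a short message about all of them.

Communication has been studied for classical data. Hadar, Liu, Polyanskiy and Shayevitz [5] proved that estimating one correlation from unlimited samples takes $\Theta(1/\epsilon^2)$ bits, and covariance matrices are treated in [6]. The quantum model of [7] is different, as each of its nodes holds whole copies. Quantum messages can give quadratic savings [8], as shown recently for a joint observable of two laboratories [9]. Similarly, $\tilde O(dr/\epsilon)$ calls to a state-preparation unitary suffice for tomography [10]. Neither resource is available in the setting of [1]. To our knowledge, the lower bounds available there are the $\Omega(1/\epsilon^2)$ bits implied by [5] and the bits needed to write down the estimate.

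In this work, we study how the communication cost depends on the dimension, the rank and the partition into nodes. For low-rank states on two nodes, the product of $d$ and $1/\epsilon^2$ in the cost of [1] can be replaced by the sum $d/\epsilon+1/\epsilon^2$. Such a state is either nearly supported on small local subspaces, or entangled enough to supply the quantum link for its own tomography. We prove that both terms are necessary once the rank exceeds an absolute constant.

For arbitrary states at high precision, we prove that the product cannot be avoided. The exponential dependence on the number of nodes also survives unlimited copies, collective local measurements and interaction.

## 2 Tomographic Protocol

Consider $M\ge2$ nodes of dimensions $d_j=2^{n_j}$, with $d=\prod_jd_j$. A protocol may use any finite number $N$ of copies, public random coins and arbitrary local ancillas. At each step, the coins and earlier messages select a node. That node applies a two-outcome instrument to everything it holds and broadcasts the outcome. The estimate $\hat\rho$ is a function of the coins and the transcript, and the cost is the maximum number of bits broadcast.

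Let $B_r(\epsilon)$ be the least cost of achieving $\|\hat\rho-\rho\|_1\le\epsilon$ with probability at least $0.9$ for every state of rank at most $r$. We write $c,C$ for positive absolute constants that may change between occurrences.

We use two standard facts [11]. Any set of states of rank at most $r$ contains a trace-norm $\eta$-net of size $(C/\eta)^{2dr}$. For independent standard Gaussians indexed by the Pauli operators in dimension $d$,
$$\mathbb E\Big\|\sum_Pg_PP\Big\|_\infty^2\le Cd^2.\tag{1}$$

Let $h$ be a largest node, and define
$$\ell=\log_2(d/d_h),\qquad K_0=\prod_{j\ne h}(d_j^2+d_j-1),\qquad m_0=\prod_{j\ne h}d_j(d_j+1).$$
We need two estimators, which are constructed in Appendix A.

**Lemma 1.** *With $O\big(\ell(d_hK_0/\eta^2+d_h^2m_0)\big)$ bits, node $h$ can obtain a Hermitian $\hat L$ such that $\|\hat L-\rho\|_2\le\eta$ with probability at least $0.99$.*

**Lemma 2.** *Let $\eta\le1$. If two equal nodes may exchange $O\big((d/\eta)\log(d/\eta)\big)$ qubits, one of them can obtain a Hermitian $\hat L$ such that $\|\hat L-\rho\|_\infty\le\eta$ with probability at least $0.98$.*

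Suppose now that $d_1=d_2=q$ and $\operatorname{rank}\rho\le r$. Let $R$ be the power of two in $[16r,32r)$, and set
$$\mu=\frac{\epsilon^2}{10^4qr},\qquad L=\Big\lceil C\,\frac{dr}{\epsilon}\log\frac d\epsilon\Big\rceil$$
with $C$ sufficiently large. The protocol has four steps.

1. **Marginals.** Each node estimates its marginal locally and broadcasts a rounded state $\hat\rho_j$. Enough copies are used that $\|\hat\rho_j-\rho_j\|_1\le\mu/4$ for both nodes with probability at least $0.99$.

2. **Large local rank.** Suppose that one estimate, say $\hat\rho_1$, has $R$ eigenvalues $\lambda_i\ge\mu$, with eigenvectors $|i\rangle$. Node 1 applies the filter $F=\sum_{i\le R}\sqrt{\mu/\lambda_i}\,|i\rangle\langle i|$ to $\lceil100L/\mu\rceil$ copies and announces the first $L$ successes. The nodes turn these copies into $L$ Bell pairs, as described in Section 4. They then run Lemma 2 on fresh copies by teleportation, with $\eta=\epsilon/(8r)$.

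3. **Small local rank.** Otherwise, each node tests whether its part of a copy lies in the span of the leading $\min(R,q)$ eigenvectors of $\hat\rho_j$. If it does not, the node replaces it with a fixed state in that span. The nodes run Lemma 1 on these smaller systems, with $\eta=\epsilon/(16\sqrt r)$.

4. **Projection.** The node holding $\hat L$ announces the nearest point of a fixed $\epsilon/(8r)$-net of the states of rank at most $r$. It uses the operator norm after step 2 and the Hilbert–Schmidt norm after step 3.

## 3 Rigorous communication bounds

The first theorem gives the cost of this protocol and limits any further improvement.

**Theorem 1.** *Consider two nodes of equal dimension. For $1\le r\le d$ and $0<\epsilon\le1$,*
$$B_r(\epsilon)\le C\left(\frac{dr}{\epsilon}\log^2\frac d\epsilon+\frac{r^4\log(2r)}{\epsilon^2}\right),\tag{2}$$
*and $\operatorname{poly}(d/\epsilon)$ copies suffice to attain this bound. There are absolute constants $r_0$ and $\epsilon_0>0$ such that, for $r_0\le r\le d$ and $\epsilon\le\epsilon_0$,*
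$$B_r(\epsilon)\ge c\left(\frac{dr}{\epsilon}+\frac1{\epsilon^2}\right).\tag{3}$$
*In this range, the lower bound $c\,dr/\epsilon$ holds even if the nodes are given any number of Bell pairs.*

The upper bound is proved in Section 4, and the first term of (3) in Appendix B. The second term follows from [5], or from the next theorem applied to one qubit of each node.

**Theorem 2.** *Consider any $M\ge2$ nodes, and let $K=\prod_jd_j(d_j^2+d_j-1)$. For $0<\epsilon\le1/(60d)$,*
$$c\,\frac{K\ell}{\epsilon^2\sum_jd_j}\ \le\ B_d(\epsilon)\ \le\ C\,\frac{K\ell}{\epsilon^2\max_jd_j}.\tag{4}$$

The upper bound is proved in Appendix A and the lower bound in Appendix C. They differ by a factor $O(M)$, so for fixed $M$ even the logarithm $\ell$ is sharp. For single-qubit nodes, (4) reads
$$c\,10^M/\epsilon^2\le B_d(\epsilon)\le CM\,10^M/\epsilon^2.$$
Pauli tomography uses $O(10^M/\epsilon^2)$ copies [4], so simply reporting its raw outcomes is within a factor $O(M)$ of the best possible communication.

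Together, the theorems show that the rank controls the cost at high precision.

**Corollary 1.** *For two equal nodes, $4\le r\le d$, and all $\epsilon$ sufficiently small in terms of $d$,*
$$c\,r^{5/2}\log r\ \le\ \epsilon^2B_r(\epsilon)\ \le\ C\,r^4\log r.$$

The upper bound follows from (2). For the lower bound, let $k$ be the largest power of two with $k^2\le r$. All states on $\mathbb C^k\otimes\mathbb C^k$ embed locally as states of rank at most $r$, and (4) gives $ck^5\log k/\epsilon^2$.

For fixed $r\ge r_0$ and $\epsilon\le\epsilon_0$, Theorem 1 gives $B_r(\epsilon)=\tilde\Theta(d/\epsilon+1/\epsilon^2)$. At $\epsilon=1/d$ this is $\tilde\Theta(d^2)$ bits, whereas any protocol that sends a bit for each copy needs $\Omega(d^3)$ [3]. For $r\ge r_0$ and $r^3/d\le\epsilon\le\epsilon_0$, the cost is $\tilde\Theta(dr/\epsilon)$, and an unlimited supply of trusted Bell pairs would save only logarithmic factors.

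## 4 Entanglement distillation

A state whose rank is smaller than that of a marginal is distillable after local filtering [12]. We need a quantitative version that works without knowing the state. Averaging over a net, as done below, is a standard device for compound sources [13].

**Lemma 3.** *Let $\mathcal S$ be the set of states $\omega$ on $\mathbb C^q\otimes\mathbb C^q$ with rank at most $r$ and $\|\omega_1\|_\infty\le1/(8r)$. Suppose $L\ge2$ and $L\ge Cdr\log L$. Then a single protocol of cost at most $L\log_2q$ converts $\omega^{\otimes L}$ into $L$ Bell pairs, within trace norm $0.01$, for every $\omega\in\mathcal S$.*

*Proof.* Take a $(0.001/L)$-net $\mathcal N\subseteq\mathcal S$ with $\log|\mathcal N|=O(dr\log L)$. Purify the uniform mixture of the states $\omega^{\otimes L}$, $\omega\in\mathcal N$, to $\psi_{12E}$. Then
$$d_E\le|\mathcal N|r^L,\qquad \operatorname{Tr}\psi_{2E}^2=\operatorname{Tr}\psi_1^2\le(8r)^{-L}.$$

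For a rank-$k$ projector $\Pi$ and a Haar-random unitary $U$ on node 2, the decoupling theorem [14] states that
$$\mathbb E\Big\|\frac{q^L}{k}\Pi U\psi_{2E}U^\dagger\Pi-\frac\Pi k\otimes\psi_E\Big\|_1\le\sqrt{k\,d_E\operatorname{Tr}\psi_{2E}^2}.$$
For $k=2^L$, the right side is at most $\Delta=|\mathcal N|^{1/2}2^{-L}$. Average over a resolution of the identity into such projectors, and fix a good $U$. After node 2 measures, the outcome, its remaining $L$ qubits and $E$ are within $\Delta$ of a product state in which the first two are uniform.

Node 2 sends the outcome. By Uhlmann's theorem, node 1 has a decoder whose output has overlap at least $1-\Delta$ with $L$ Bell pairs. The overlap is linear in the input, so each member of $\mathcal N$ has infidelity at most $|\mathcal N|\Delta\le10^{-6}$. Passing from $\mathcal N$ to $\mathcal S$ adds at most $0.001$ in trace norm. ∎

We can now prove (2). Assume that step 1 succeeds. Steps 1 and 4 cost $O(dr\log(d/\epsilon))$ bits.

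In step 2, $\|F\|_\infty\le1$ and $F\hat\rho_1F=\mu\Pi_R$, where $\Pi_R$ is a projector of rank $R$. Therefore
$$\tfrac34\mu\Pi_R\preceq F\rho_1F\preceq\tfrac54\mu\Pi_R.$$
The filter succeeds with probability at least $\mu$, so Markov's inequality for the waiting time gives $L$ successes with probability at least $0.99$. The filtered state has rank at most $r$, and its marginal has norm at most $5/(3R)\le1/(8r)$. Lemma 3 thus applies.

Announcing the successes, distilling and teleporting cost $O(L\log(d/\epsilon))$ bits. If Lemma 2 succeeds, step 4 gives $\|\hat\rho-\rho\|_\infty\le3\epsilon/(8r)$.

In step 3, each true marginal has weight at most $2q\mu$ outside the retained subspace. By the gentle measurement lemma, the compressed state $\rho'$ satisfies
$$\|\rho'-\rho\|_1\le2\sqrt{4q\mu}+4q\mu\le\frac{\epsilon}{16\sqrt r}.$$
Lemma 1 costs $O\big((rR^3/\epsilon^2+R^4)\log R\big)$ bits. If it succeeds, step 4 gives $\|\hat\rho-\rho\|_2\le3\epsilon/(8\sqrt r)$.

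In both cases $\hat\rho-\rho$ has rank at most $2r$, so $\|\hat\rho-\rho\|_1\le\epsilon$. The failure probabilities sum to at most $0.05$, and every step uses $\operatorname{poly}(d/\epsilon)$ copies. This proves (2).

## 5 Conclusions

We have bounded how far the classical traffic of distributed PLS tomography can be reduced. On two equal nodes, a rank promise removes the dimension from the coefficient of $1/\epsilon^2$. This requires no trusted quantum link, since the marginals and the rank promise certify all the entanglement that is used. It does require local quantum memory and more copies than [1].

For arbitrary states and $\epsilon\le1/(60d)$, it is optimal up to $O(M)$ for all nodes but one to report their 2-design outcomes. The factor $K/d^3=\prod_j(1+d_j^{-1}-d_j^{-2})$ in (4) is exponential in $M$ for nodes of bounded size. Circuit knitting, proposed in [1] as a way to merge nodes, uses only local operations and classical messages, so it obeys the same bound.

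Several gaps remain. The exponent of $r$ in Corollary 1 lies between $5/2$ and $4$, and the two sides of (4) can differ by a factor of order $M$. We have not settled ranks below $r_0$, low rank on more than two nodes, or arbitrary states at constant accuracy.

## Appendix A: Estimators

### A.1 Proof of Lemma 1

We use the debiased Keyl estimator [15, Theorems 1.3 and 1.4]. From $n$ copies of a $d_h$-dimensional state $\omega$, it produces a Hermitian $\hat\omega$ with
$$\mathbb E\hat\omega=\omega,\qquad\mathbb E\|\hat\omega-\omega\|_2^2\le\frac{2d_h}n+\frac{d_h^3}{n^2}.$$
The inequality is obtained by tracing their second-moment formula against the swap operator.

Each node $j\ne h$ measures $N$ copies with the 2-design formed by $d_j+1$ mutually unbiased bases. The joint outcome $k$ takes $m_0$ values and costs at most $3\ell$ bits. Let $p_k$ be its probability and $\rho_k$ the conditional state of node $h$. The inversion formula of [1, 2] gives
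$$\rho=\sum_kp_kX_k\otimes\rho_k,\qquad X_k=\bigotimes_{j\ne h}\big[(d_j+1)|v^j_{k_j}\rangle\langle v^j_{k_j}|-I\big],\qquad\|X_k\|_2^2=K_0.$$

Node $h$ estimates each $\rho_k$ from the $N_k$ copies with outcome $k$, and sets $\hat L=\sum_k(N_k/N)X_k\otimes\hat\rho_k$. Given the outcomes, these estimates are independent and unbiased. The law of total variance yields
$$\mathbb E\|\hat L-\rho\|_2^2\le\frac{K_0}N\Big(1+2d_h+\frac{m_0d_h^3}N\Big)\le\frac{4d_hK_0}N$$
whenever $N\ge m_0d_h^2$. Markov's inequality proves the lemma. ∎

For the upper bound in (4), take $\eta=\epsilon/(4\sqrt d)$, so that $\|\hat L-\rho\|_1\le\epsilon/4$. Since $d_h^2m_0\le dd_hK_0\le K/d_h$, this costs $O(K\ell/(d_h\epsilon^2))$ bits. Node $h$ then announces the nearest point of a trace-norm $\epsilon/2$-net. The additional $O(d^2\log(2/\epsilon))$ bits are absorbed because $K/d_h\ge d^2$.

### A.2 Proof of Lemma 2

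We combine gradient estimation [10, 16] with the distributed queries of [8]. Node 1 prepares a pointer with wave function $\varphi(x)\propto e^{-|x|^2/4T^2}$ on $\mathbb R^{d^2}$, where $T=C/\eta$. The pointer is never transmitted.

Let $X(x)=\sum_Px_PP$. If the pointer acquires the phase $e^{i\operatorname{Tr}\rho X(x)}$, a momentum measurement returns
$$y_P=\operatorname{Tr}(\rho P)+g_P/(2T)$$
with independent standard Gaussians $g_P$. By (1), $\hat L=d^{-1}\sum_Py_PP$ then has operator-norm error at most $\eta$ with probability at least $0.99$.

To produce the phase, use (1) to choose $\alpha=O(Td)$ such that $\|X(x)\|_\infty>\alpha$ has probability at most $10^{-6}$. Let $\tilde X$ equal $X$ off this event and zero on it. Take a power of two $N\in[10^6\alpha^2,2\cdot10^6\alpha^2)$ and set
$$H=\frac1N\sum_{t=1}^N\tilde X^{(t)},$$
where $t$ labels the copy. On a purification $|\psi\rangle$ of $\rho^{\otimes N}$, for every $x$,
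$$\big\|(e^{iH}-e^{i\operatorname{Tr}\rho\tilde X})|\psi\rangle\big\|^2\le\operatorname{Var}_\psi H\le\alpha^2/N.$$
Implementing $e^{iH}$ within operator norm $10^{-3}$ therefore changes the success probability by less than $0.01$.

Consider the unitary
$$\sum_t|t\rangle\langle t|\otimes\begin{pmatrix}A^{(t)}&\sqrt{I-(A^{(t)})^2}\\ \sqrt{I-(A^{(t)})^2}&-A^{(t)}\end{pmatrix},\qquad A=\tilde X/\alpha.$$
With the index in uniform superposition and the extra qubit in $|0\rangle$, its block is $H/\alpha$.

To apply it, node 1 sends the index and a blank register. Node 2 swaps in its part of copy $t$ and returns both. Node 1 applies the displayed matrix, and a second round trip undoes the swap. This takes $4\log_2(Nq)$ qubits of communication.

Qubitization [17] implements $e^{iH}$ to constant error with $O(\alpha+1)$ controlled uses of this unitary. Its other gates act on the index and ancillas, which node 1 holds. The total is $O((d/\eta)\log(d/\eta))$ qubits. ∎

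## Appendix B: Lower bound for low-rank states

We construct a family of states on which transcript probabilities are bounded analytic functions. A short protocol then behaves like a polynomial of low degree, an idea that goes back to Razborov [18].

### B.1 The family of states

Quantum expanders exist in every dimension [19]. Precisely, there is an absolute $k_0$ such that for every $q$ some mixture $\mathcal E$ of at most $k_0$ unitary conjugations satisfies $\|\mathcal E(X)\|_2\le\frac12\|X\|_2$ for all traceless $X$.

Let $s=\lfloor r/4\rfloor$. Choose $r_0\ge16$ so that $s+1+k_0\le r$ whenever $r\ge r_0$. Our parameters are tuples $Y=(Y_1,\dots,Y_s)$ of Hermitian operators on $\mathbb C^{q/2}$. They form a real space of dimension $D=sd/4$, with norm $|Y|=\|\sum_iY_i^2\|_\infty^{1/2}$ and unit ball $\mathcal B$.

Fix distinct Pauli operators $U_1,\dots,U_s$ on $\mathbb C^{q/2}$, and define
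$$A_i=\frac18\Big(\sigma_z\otimes\frac{U_i}{\sqrt s}+\sigma_x\otimes Y_i\Big),\qquad A_0=\Big(I-\sum_{i=1}^sA_i^2\Big)^{1/2},$$
$$\Lambda_Y(X)=\frac13\sum_{i=0}^sA_iXA_i+\frac23\mathcal E(X).$$
For $|Y|\le2$ this is a channel. Its Choi state $\rho_Y$ has rank at most $r$.

Fix the coins of a protocol of cost $b$ so that it succeeds with probability at least $0.9$ for uniform $Y\in\mathcal B$. Each of its at most $2^b$ transcripts $\pi$ has an effect $E_1\otimes E_2$ with $0\preceq E_j\preceq I$. The probability of $\pi$ is
$$p_\pi(Y)=q^{-N}\operatorname{Tr}\big[E_1\Lambda_Y^{\otimes N}(E_2^\top)\big].\tag{5}$$

Now replace $Y\in\mathcal B$ by $Y+zW$, where $|W|=1$ and $z\in\mathbb C$ has $|z|\le2$. The block row and block column formed from $A_1,\dots,A_s$ have norm at most $1/2$. Hence both $\sum_{i\ge1}A_i^2$ and $\sum_{i\ge1}A_i\otimes A_i^\top$ have norm at most $1/4$. The binomial series defines $A_0$ analytically, with $\|A_0\|_\infty\le2-\sqrt{3/4}$.

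It follows that $X\mapsto\sum_{i\ge0}A_iXA_i$ has norm at most $2$ on Hilbert–Schmidt space. Since $\sum_{i\ge0}A_i^2=I$, the map $\Lambda_{Y+zW}$ fixes the identity and preserves the traceless subspace. On that subspace its norm is at most $\frac13\cdot2+\frac23\cdot\frac12=1$. It is therefore a contraction, as are its tensor powers. By (5),
$$z\mapsto p_\pi(Y+zW)\ \text{ is analytic with modulus at most }1\text{ for }|z|\le2.\tag{6}$$
Shared Bell pairs only add identity channels to the tensor product in (5), so (6) also holds in their presence.

### B.2 Volume of a success set

Identify $Y$ with the real $(d/4)\times s$ matrix $\mathbf Y$ of its Pauli coefficients. For $i\ge1$, the operator $A_i$ anticommutes with $\sigma_y\otimes I$. Thus $A_0$ commutes with it, and is orthogonal to every operator of the form $\sigma_x\otimes X$ or $\sigma_z\otimes X$. Taking the block of the Choi state between these two subspaces gives
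$$\|\rho_Y-\rho_{Y'}\|_1\ge\frac{\|\mathbf Y-\mathbf Y'\|_1}{192\sqrt s}.$$
The parameters for which a given output is correct therefore lie in a translate of $\mathcal C=\{\|\mathbf Y\|_1\le384\epsilon\sqrt s\}$.

A standard Gaussian $(d/4)\times s$ matrix has expected operator norm $O(\sqrt d)$, so the Gaussian width of $\mathcal C$ is $O(\epsilon\sqrt D)$. By Urysohn's inequality [11], $\mathcal C$ has at most the volume of a Euclidean ball of radius $C\epsilon$.

By (1), a standard Gaussian tuple satisfies $\mathbb E|Y|=O(\sqrt D)$. Polar coordinates and Jensen's inequality then show that $\mathcal B$ has at least the volume of a Euclidean ball of radius $c$. Consequently, for an absolute constant $C_1$,
$$0.9\le(C_1\epsilon)^D\sum_\pi\sup_{Y\in\mathcal B}p_\pi(Y).\tag{7}$$

### B.3 Bounding the transcript probabilities

Set $\bar p_\pi=(\operatorname{vol}\mathcal B)^{-1}\int_{2\mathcal B}p_\pi$, so that $\sum_\pi\bar p_\pi=2^D$. Fix $Y\in\mathcal B$, and average $p_\pi(Y+zW)$ over $W=Y'/|Y'|$ with $Y'$ uniform in $\mathcal B$. The average is even in $z$, so it has the form $f(z^2)$.

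By (6), $f$ is analytic and bounded by one on the disc of radius $4$. It is nonnegative on $[0,1]$, and $f(0)=p_\pi(Y)$. Polar coordinates give
$$\frac D2\int_0^1f(u)u^{D/2-1}\,du\le\bar p_\pi.$$
Its Taylor polynomial $f_b$ of degree $b$ differs from it by at most $4^{-b}$ on $[0,1]$.

Let $0<\delta\le1/2$. The Chebyshev extremal inequality and the Legendre expansion of $f_b$ give, respectively,
$$|f_b(0)|\le\Big(\frac{1+\delta}{1-\delta}\Big)^b\max_{[\delta^2,1]}|f_b|,\qquad\max_{[\delta^2,1]}|f_b|\le\frac{(b+1)^2}{1-\delta^2}\int_{\delta^2}^1|f_b|.$$
The last integral is at most $\delta^{2-D}\bar p_\pi+4^{-b}$. Using $(1+\delta)/(1-\delta)\le e^{3\delta}$ and $(b+1)\delta\le e^{b\delta}$, we obtain
$$p_\pi(Y)\le2e^{5b\delta}\delta^{-D}(\bar p_\pi+4^{-b}).$$

Choose $\delta=16C_1\epsilon$, which is at most $1/2$ when $\epsilon_0$ is small enough. Then (7) gives $0.9\le4\cdot8^{-D}e^{5b\delta}$. Hence $b\ge cD/\epsilon$, which proves the first term of (3). ∎

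## Appendix C: Lower bound for arbitrary states

We bound the Fisher information of the transcript by its length. Viewing a protocol as a collection of martingales is familiar from classical communication complexity [20]. Here we also need to control how much a message can reveal about noncommuting observables.

### C.1 A single node

Let $\sigma$ be any state on $(\mathbb C^q)^{\otimes N}$, where $q$ is a power of two. Put $m=q^2-1$ and $\kappa=1/(q+1)$. Let $P_a^t$, for $1\le a\le m$, be the nonidentity Pauli operators on copy $t$, and let $v_a^t=\langle P_a^t\rangle_\sigma$. Define real symmetric $N\times N$ matrices by
$$V_{ts}=\frac1m\sum_av_a^tv_a^s,\qquad\Sigma_{ts}=\frac1m\sum_a\langle P_a^tP_a^s\rangle_\sigma,\qquad\Omega=\Sigma-V.$$
Both $V$ and $\Omega$ are positive semidefinite, and $\Sigma_{tt}=1$. For $\beta\in\{1-\kappa,1\}$, set
$$W=V+(\Omega-\beta)^2(\Omega+2)^{-1},\qquad G=(2+\beta)^2(\Omega+2)^{-1}.$$

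**Lemma 4.**

1. *$W\succeq V$ and $0\preceq G\preceq\frac92I$. As functions of $\sigma$, $W$ is matrix convex and $W-G$ is affine.*
2. *$W_{tt}\le\kappa$ if $\beta=1-\kappa$, and $W_{tt}\le\frac98\kappa$ if $\beta=1$.*
3. *If $\beta=1$, then $\operatorname{Tr}W\le C\kappa\,D(\sigma\|I/q^N)/\ln q$, where $D$ denotes relative entropy.*

*Proof of part 1.* The order relations follow from $\Omega\succeq0$. Expanding the square gives $W-G=\Sigma-(2+2\beta)I$, which is affine. Since $V$ is matrix convex, $\Omega$ is matrix concave. The matrix inverse is convex and decreasing, so $G$ and $W$ are matrix convex.

*An operator inequality.* Fix $t$ and a vector $y\in\mathbb R^N$ with $y_t=0$. Define
$$Z_a=v_a^t+\sum_sy_s(P_a^s-v_a^s),\qquad H=\sum_aP_a^tZ_a,\qquad Q=\sum_aZ_a^2+2m|y|^2.$$
We claim that
$$H^2\preceq(q-1)Q.\tag{8}$$

Consider the Hermitian block matrices $\mathsf A=[P_aP_b]_{a,b=1}^m$ and $\mathsf S=[P_bP_a]_{a,b=1}^m$. We have $\mathsf A=m\Pi$, where $\Pi$ projects onto the vectors $(P_a\xi)_a$. If the identity Pauli operator is included, the enlarged version of $\mathsf S$ squares to $q^2I$, so $\mathsf S\preceq qI$. Moreover, $\sum_{b=1}^mP_bP_aP_b=-P_a$, so $\mathsf S=-I$ on the range of $\Pi$. Thus $\mathsf S\preceq qI-(q+1)\Pi$, and
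$$\mathsf A+(q-1)\mathsf S\preceq q(q-1)I.$$

Multiplying on both sides by the column $(Z_a)_a$ yields
$$H^2+(q-1)H'\preceq q(q-1)\sum_aZ_a^2,\qquad H'=\sum_{a,b}P_a^tP_b^tZ_bZ_a.$$
Let $\mathbb F_{ts}$ swap copies $t$ and $s$. From $I+\sum_aP_a^tP_a^s=q\mathbb F_{ts}$, we find
$$H^2-H'=\sum_sy_s^2\sum_{a,b}P_a^tP_b^t[P_a^s,P_b^s]=\sum_sy_s^2(q^2-q^3\mathbb F_{ts})\preceq q^2(q+1)|y|^2.$$
Adding $q-1$ times this inequality to the preceding one proves (8), because $q(q+1)\le2m$.

Now put
$$\delta_t(y)=V_{tt}+2y^\top\Omega e_t-y^\top(\Omega+2)y=\frac{2\langle H\rangle-\langle Q\rangle}m.\tag{9}$$
By (8), $2\langle H\rangle\le q-1+\langle Q\rangle$. Therefore $\delta_t(y)\le\kappa$.

*Proof of part 2.* We have
$$W_{tt}=V_{tt}+\max_u\big[2u^\top(\Omega-\beta)e_t-u^\top(\Omega+2)u\big].$$
Write $u=xe_t+y$ with $y_t=0$. For $x\ne1$, the expression being maximized, including $V_{tt}$, equals
$$(1-x)^2\,\delta_t\big(y/(1-x)\big)+2x(1-\beta)-3x^2.$$
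The case $x=1$ follows by continuity. Using $\delta_t\le\kappa$ and maximizing over $x$ gives
$$W_{tt}\le\kappa+\frac{(1-\beta-\kappa)^2}{3-\kappa}.$$
Both claims follow, since $\kappa\le1/3$.

*Proof of part 3.* Let $\delta_t^*\in[0,\kappa]$ be the maximum of $\delta_t(y)$ over $y$ supported on $\{1,\dots,t-1\}$. The $t$-th Cholesky pivot of $\Omega+2$ is $3-\delta_t^*$.

For $z\ge2/3$ we have $z-1-\ln z\ge(z-1)^2/(3z)$. Apply this to the eigenvalues of $(\Omega+2)/3$, and use $\operatorname{Tr}(\Omega-I)=-\operatorname{Tr}V$. The result is
$$\operatorname{Tr}W\le-2\operatorname{Tr}V-9\sum_t\ln(1-\delta_t^*/3)\le4\sum_t\delta_t^*.\tag{10}$$

Let $D_t=D(\sigma_{\le t}\|\sigma_{<t}\otimes I/q)$, so that $\sum_tD_t=D(\sigma\|I/q^N)$. For the maximizing $y$, let $p$ and $p_0$ be the distributions of the observable $H$ in these two states. Their relative entropy is at most $D_t$. Also,
$$\mathbb E_{p_0}H=0,\qquad\mathbb E_{p_0}H^2\le\langle Q\rangle,\qquad\mathbb E_pH^2\le q\langle Q\rangle,$$
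where the last bound follows from (8). Cauchy–Schwarz therefore gives
$$\langle H\rangle^2\le2\chi\langle Q\rangle,\qquad\chi=\sum\frac{(p-p_0)^2}{p_0+p/q}.$$
By (9), $m\delta_t^*\le2\chi$.

For $x\ge0$ we have $x\ln x-x+1\ge c(x-1)^2\ln(e+x)/(e+x)$. Treating $x\le q$ and $x>q$ separately gives
$$\frac{(x-1)^2}{1+x/q}\le\frac{Cq}{\ln q}(x\ln x-x+1).$$
With $x=p/p_0$, this shows that $\chi\le CqD_t/\ln q$. Hence $\delta_t^*\le C\kappa D_t/\ln q$, and (10) completes the proof. ∎

### C.2 Fisher information of a transcript

Write $\rho_\theta=(I+\sum_{P\ne I}\theta_PP)/d$. Let $J_P(\theta)$ be the Fisher information about $\theta_P$ in the coins and the transcript. The support of $P$ is the set of nodes on which it acts nontrivially. For a set $S$ of nodes, put $\ell_S=\sum_{j\in S}n_j-\max_{j\in S}n_j$.

**Proposition 1.** *For a protocol of cost $b$, a set $S$ with $|S|\ge2$, and $\sum_P|\theta_P|\le1/2$,*
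$$\sum_{\operatorname{supp}P=S}J_P(\theta)\le\frac{Cb}{\ell_S}\Big(\sum_jd_j\Big)\prod_{j\in S}(d_j-1).\tag{11}$$

*Proof.* First take $\theta=0$. Fisher information averages over the coins, so we may fix them.

A partial transcript has an effect $\bigotimes_jE_j$ with $0\preceq E_j\preceq I$. Put $\sigma_j=E_j/\operatorname{Tr}E_j$. When node $j$ speaks, $E_j$ splits into two summands, which occur with probabilities proportional to their traces. Thus $\sigma_j$ takes a martingale step while the other states stay fixed.

At the end of the protocol, $\operatorname{Tr}E_j/d_j^N$ is the product of the conditional probabilities of the bits sent by node $j$. If $b_j$ is their expected number, then
$$\mathbb E\,D(\sigma_j\|I/d_j^N)\le\mathbb E\ln\frac{d_j^N}{\operatorname{Tr}E_j}\le b_j\ln2.$$

Let $i,i'\in S$ have the two smallest ratios $b_j/n_j$. Both ratios are at most $b/\ell_S$. Apply Lemma 4 with $\beta=1$ at these two nodes, and with $\beta=1-\kappa_j$ at the other nodes of $S$. Part 3 gives
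$$\mathbb E\operatorname{Tr}W_k\le C\kappa_kb/\ell_S\qquad(k=i,i').\tag{12}$$

Let $\circ$ denote the entrywise product and $\mathbf1$ the all-ones vector. Define
$$\Gamma_j=\mathop{\circ}_{k\in S\setminus j}W_k,\qquad\Psi=\mathbf1^\top\Big(\mathop{\circ}_{j\in S}W_j\Big)\mathbf1-\sum_{j\in S}\operatorname{Tr}(G_j\Gamma_j).$$

We claim that $\Psi$ is concave in each $\sigma_k$ separately. Its first term and the term $j=k$ combine into $\operatorname{Tr}[(W_k-G_k)\Gamma_k]$, which is affine. Each remaining term is $-\operatorname{Tr}(W_kA)$, where $A$ is the entrywise product of $G_j$ and the $W_l$ with $l\ne j,k$. The matrix $A$ does not depend on $\sigma_k$ and is positive semidefinite by the Schur product theorem. These terms are therefore concave.

Only one node acts at a time, so $\Psi$ is a supermartingale. Initially $V_j=0$ and $\Omega_j=I$, which gives $W_i=W_{i'}=0$ and $\Psi=0$. Using $W_j\succeq V_j\succeq0$, we conclude that at the end of the protocol
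$$\mathbb E\,\mathbf1^\top\Big(\mathop{\circ}_{j\in S}V_j\Big)\mathbf1\le\frac92\sum_{j\in S}\mathbb E\operatorname{Tr}\Gamma_j\le\frac{Cb}{\ell_S}\sum_{j\in S}\prod_{k\in S\setminus j}\kappa_k.\tag{13}$$
For the last step, each $\Gamma_j$ contains $W_i$ or $W_{i'}$. We apply (12) to one such factor and part 2 of Lemma 4 to all the others.

The score of $P=\bigotimes_jP_j$ at $\theta=0$ is $\sum_t\prod_{j\in S}\langle P_j^t\rangle_{\sigma_j}$. The left side of (11) is therefore $\prod_{j\in S}(d_j^2-1)$ times the left side of (13). This proves (11) at $\theta=0$.

For general $\theta$ we use public coins to shift the parameter, as in [5]. The state $\rho_{2\theta}$ is a convex combination of $I/d$ and the states $(I\pm P)/d$, each of which is diagonal in a product basis. The nodes can thus prepare it without communication.

Let them replace each input copy by $\rho_{2\theta}$ with probability $1/2$, and then run the protocol. The cost is unchanged, and the input $\rho_{2u}$ becomes $\rho_{\theta+u}$. By data processing, $J_P(\theta)$ is at most four times the Fisher information of this new protocol at zero. ∎

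### C.3 Proof of the lower bound in Theorem 2

Let $w_P=\prod_{j\in\operatorname{supp}P}(d_j+1)$. Summing over all Pauli operators gives $\sum_Pw_P=K$. Let $\mathcal P$ consist of the nonidentity $P$ with $\ell_{\operatorname{supp}P}\ge\ell/2$, and put $K'=\sum_{P\in\mathcal P}w_P$.

Under the distribution $w_P/K$, each node is missing from the support with probability at most $0.1$. By Markov's inequality, the missing nodes other than $h$ hold more than $\ell/2$ qubits with probability at most $0.2$. Hence $K'\ge0.7K$.

Put $a=30\epsilon$. For $P\in\mathcal P$, draw $\theta_P$ independently and uniformly from $[-s_P,s_P]$, where $s_P^2=a^2w_P/K'$. Set the other coefficients to zero. Then $\sum_P|\theta_P|\le da\le1/2$, so Proposition 1 applies. Since $(d_j+1)^2(d_j-1)=(d_j+1)(d_j^2-1)$, summing (11) over supports gives
$$\sum_{P\in\mathcal P}s_P^4J_P(\theta)\le\frac{Ca^4b\sum_jd_j}{\ell K'}.\tag{14}$$

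Write $\Theta=\sum_P\theta_PP$ and $\tau=\operatorname{Tr}/d$, so that $\|\rho_\theta-I/d\|_1=\tau|\Theta|\le a$. Independence and symmetry of the coefficients give
$$\mathbb E\,\tau\Theta^2=a^2/3,\qquad\mathbb E\,\tau\Theta^4\le3(a^2/3)^2.$$
By Hölder's inequality, $\mathbb E\,\tau|\Theta|\ge a/3$.

Let $O=\operatorname{sign}(\hat\rho-I/d)$ and $o_P=\tau(OP)$, so that $\sum_Po_P^2\le1$. The quantity $\tau(O\Theta)$ is at least $\tau|\Theta|-2\epsilon$ on success, and at least $\tau|\Theta|-2a$ always. Therefore
$$\sum_P\mathbb E[o_P\theta_P]\ge a/3-2\epsilon-a/5=2\epsilon.$$

On the other hand, integration by parts in $\theta_P$ gives
$$\mathbb E[o_P\theta_P]=\mathbb E\Big[\frac{s_P^2-\theta_P^2}2\,\partial_P\mathbb E(o_P\mid\theta)\Big]\le\frac{s_P^2}2\sqrt{\mathbb Eo_P^2}\,\sqrt{\mathbb EJ_P(\theta)}.$$
Summing over $P$, and applying Cauchy–Schwarz and (14), we obtain
$$16\epsilon^2\le\frac{Ca^4b\sum_jd_j}{\ell K'}.$$
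With $a=30\epsilon$ and $K'\ge0.7K$, this is the lower bound in (4). ∎
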